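# The Exact Moreau–Rockafellar Formula for Weak Subdifferentials and Reflexivity of the Range Space

Claude

*Autonomous unpublished manuscript*

Let $X$ be an infinite-dimensional normed space, and let $Y$ be a Banach space ordered by a closed normal cone $C$ with nonempty interior. We ask when

$$\partial_w(f+F)(u;f(u)+z)=\partial f(u)+\partial_wF(u;z) \tag{MR}$$

holds for all continuous $C$-convex $f:X\to Y$ and all $C$-convex set-valued $F:X\to2^Y$. Reflexivity of $Y$ is sufficient. We prove that it is necessary for *each single* cone with a bounded base, provided $Y$ is separable and contains no copy of $\ell_1$. The assumption on $\ell_1$ cannot be omitted. However, every nonreflexive Banach space has some cone with a bounded base for which (MR) fails. The failing cones also give solvable convex programs which satisfy Slater's condition, but whose Mond–Weir and Wolfe duals, written with operator subgradients, are infeasible.

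## 1. Introduction

Let $F_1,F_2:X\to 2^Y$ be $C$-convex. Under a continuous selection hypothesis, Lin [11] proved that their weak subdifferentials satisfy

$$\partial_w(F_1+F_2)(u;z_1+z_2)\subseteq\partial_wF_1(u;z_1)+\partial_wF_2(u;z_2),$$

and noted that equality can fail. The loss can be total. If $\dim Y\ge2$ and $F_1,F_2$ are continuous and single-valued on $X$, then (2) below shows that the right side contains every bounded operator.

The exact formula (MR) uses the strong subdifferential $\partial f$ for one summand. El Maghri and Laghdir [5] obtained it for single-valued $F$ by assuming that $f$ is *regularly subdifferentiable*:

$$\partial(y^*\circ f)(u)=y^*\circ\partial f(u)\qquad\text{for all positive }y^*. \tag{1}$$

A variant of (1) is also a hypothesis of Lin's Kuhn–Tucker theorem [11, Theorem 3.8]. We want to know for which orders this hypothesis holds automatically.

The classical sufficient conditions rest on weak compactness of order intervals. See Valadier [16] for lattices, and Zowe [18] and Borwein [1, 2] for more general cones. For a normal cone with interior, such compactness means that $Y$ is reflexive. In $C[0,1]$ with its usual order, (1) fails simply because $\partial f(u)$ can be empty; on this existence problem see [12, 14]. That obstacle disappears when $C$ has a bounded base. Then directional derivatives exist and are attained by subgradients [2, 6], so the right side of (1) is weak\* dense in the left. We know of no published example in which (1) fails for a closed cone with a bounded base in a Banach space.

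We show that failure is nevertheless unavoidable in a large class of spaces. Let $X$ be infinite-dimensional, and let all cones be closed and normal with nonempty interior.

* If $Y$ is separable and contains no copy of $\ell_1$, and $C$ is any cone with a bounded base, then (MR) holds for all $f,F$ if and only if $Y$ is reflexive (Theorem 3.6). Thus no such cone works in $c_0$, in the James space, or in the compact operators on $\ell_2$.
* An arbitrary Banach space is reflexive if and only if (MR) holds for all of its cones (Theorem 3.8).

The proof has two parts. First we construct a sublinear operator, one variable at a time, which obstructs (1) at certain boundary functionals of the dual cone. Then an averaging argument shows that such functionals must occur. In Section 4 we draw the consequences for Kuhn–Tucker conditions and duality.

We do not classify individual cones without a bounded base, or individual cones in spaces which are nonseparable or contain $\ell_1$.

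## 2. Preliminary

All spaces are real. $X$ is a normed space, $Y\neq\{0\}$ is a Banach space, and $B(X,Y)$ is the space of bounded linear operators.

An *ordering cone* is a closed convex cone $C\subset Y$ which has an interior point $e$ and is normal, that is, $[-e,e]$ is bounded. We write $y\le y'$ for $y'-y\in C$. Once $C$ is given, we use the equivalent norm with unit ball $[-e,e]$. Let $C^*$ be the dual cone, and put

$$\Delta=\{b\in C^*: b(e)=1\}.$$

This set is convex and weak\* compact, and $\|\Psi\|=\sup_{b\in\Delta}|\Psi(b)|$ for $\Psi\in Y^{**}$. We order $Y^{**}$ by $C^{**}=\{\Psi:\Psi\ge0\text{ on }\Delta\}$, which is the weak\* closure of $C$.

The cone has a *bounded base* if there are $w\in\Delta$ and $\kappa\geq1$ with $\|c\|\le\kappa w(c)$ on $C$. In that case we put $A=\{c\in C:w(c)=1\}$.

A map $F:X\to2^Y$ is $C$-convex if $\{(x,y):y\in F(x)+C\}$ is convex. A single-valued map is sublinear if it is $C$-convex and positively homogeneous.

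**Definition 1** [11, 15]. Let $z\in F(u)$. The *weak subdifferential* $\partial_wF(u;z)$ consists of those $T\in B(X,Y)$ for which $y-z-T(x-u)\notin-\operatorname{int}C$ whenever $y\in F(x)$. For $f:X\to Y$, the *strong subdifferential* $\partial f(u)$ consists of those $T\in B(X,Y)$ with $T(x-u)\le f(x)-f(u)$ for all $x$.

**Definition 2.** An ordering cone $C$ is *exact on* $X$ if $\partial(bf)(u)=b\circ\partial f(u)$ for every continuous $C$-convex $f:X\to Y$, every $u\in X$ and every $b\in\Delta$.

Separating the convex set $\{y-z-T(x-u):y\in F(x)\}+C$ from $-\operatorname{int}C$ gives

$$T\in\partial_wF(u;z)\iff \exists\, b\in\Delta:\quad b(y-z)\ge bT(x-u)\ \text{ whenever } y\in F(x). \tag{2}$$

**Proposition 2.1.** *$C$ is exact on $X$ if and only if* (MR) *holds for all continuous $C$-convex $f:X\to Y$, all $C$-convex $F:X\to2^Y$ and all $u\in X$, $z\in F(u)$.*

*Proof.* The inclusion $\supseteq$ in (MR) always follows from (2). For the other inclusion we argue as in [5]. Let $C$ be exact, let $T$ belong to the left side, and take $b$ from (2). Apply the scalar Moreau–Rockafellar theorem to $bf$ and $\varphi(x)=\inf b(F(x))$, noting that $\varphi(u)=b(z)$. It gives $x^*\in\partial(bf)(u)$ with $bT-x^*\in\partial\varphi(u)$. Write $x^*=bS$ with $S\in\partial f(u)$. Then $T-S\in\partial_wF(u;z)$ by (2).

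Conversely, let $x^*\in\partial(bf)(u)$ and put $F(x)=\{y:b(y)\ge-x^*(x-u)\}$. Then $0\in\partial_w(f+F)(u;f(u))$. So (MR) gives $S\in\partial f(u)$ with $-S\in\partial_wF(u;0)$. The functional supplied by (2) for $-S$ is nonnegative on the half-space $F(u)$, hence equals $b$. Thus $bS\ge x^*$ on $X$, and $bS=x^*$. ∎

The reflexive case of the next proposition is essentially known [1, 2, 18]. The proof follows Fel'dman's method [6].

**Proposition 2.2.** *Suppose that for each $b\in\Delta$ there is a positive linear projection $\Pi:Y^{**}\to Y$ with $b(\Pi\Psi)=\Psi(b)$ for all $\Psi$. Then $C$ is exact on every $X$. In particular, this holds if $Y$ is reflexive.*

*Proof.* Order bounded monotone nets in $Y^{**}$ converge weak\*. Hence $P(h)=\lim_{t\downarrow0}(f(u+th)-f(u))/t$ defines a sublinear map $X\to Y^{**}$. For any sublinear $U:X\to Y^{**}$, put

$$U_h(x)=\lim_{t\to\infty}\,[U(x+th)-tU(h)].$$

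Then $U_h$ is sublinear, $U_h\le U$, and $U_h(\pm h)=\pm U(h)$.

By Zorn's lemma there is a minimal sublinear $T\le P_h$. Minimality gives $T=T_x$ for all $x$, so $T$ is odd and therefore linear. Also $Th=P(h)$.

The set $\Sigma$ of linear maps $T\le P$ is convex and compact in the pointwise weak\* topology. Hence $b\circ\Sigma$ is convex and weak\* compact. We have just seen that its support function is $bP$, so $b\circ\Sigma=\partial(bf)(u)$.

For $T\in\Sigma$ we have $f(u)-f(u-h)\le\Pi Th\le f(u+h)-f(u)$. Thus $\Pi T$ is bounded, $\Pi T\in\partial f(u)$, and $b\Pi T=bT$. ∎

**Example.** The *Lorentz cone* of a Banach space $E$ is $C_E=\{(y,t)\in E\times\mathbb R:\|y\|\le t\}$. It has a bounded base. Suppose $E^{**}=E\oplus_1N$, as is the case for $E=\ell_1$ [9]. For $b=(y^*,1)$ with $\|y^*\|\le1$, the projection

$$\Pi(y+n,t)=(y,\,t+n(y^*))$$

satisfies Proposition 2.2. Hence the nonreflexive space $\ell_1\times\mathbb R$ has an exact cone with a bounded base.

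*Remark.* An ordering cone with a bounded base is exact on every finite-dimensional $X$. Indeed, the monotone limits above then exist in norm, so all the maps take values in $Y$. The proper exposed faces of $\partial(bP)(0)$ have the form $\partial(bP_h)(0)$. A compact convex set of positive finite dimension is the convex hull of its proper exposed faces, so induction on the dimension of $\partial(bP)(0)$ proves the claim.

## 3. Main Results

We begin with a scalar lemma. For functions of $(z,\tau)\in\mathbb R^k\times\mathbb R$, a double prime denotes the second derivative in an arbitrary direction $(v,s)$, taken in the sense of distributions when necessary. The Euclidean norm is $|\cdot|$, and $I=[\frac12,\frac34]\cup[2,3]$.

**Lemma 3.1.** *There are $\psi\in C_c^\infty(\mathbb R^k\times(0,\infty))$ and $L>0$ such that, with*

$$\rho(z,\tau)=L\big(\sqrt{1+|z|^2+\tau^2}-2\big)_+,$$

*the function $\psi+\rho$ is convex and satisfies $(\psi+\rho)''\ge|v|^2+s^2$ on $\{|z|\le1\}\times I$. Near $(0,1)$, $\psi$ is an affine function of $\tau$ alone.*

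*Proof.* Take a smooth $\eta(\tau)$ supported in $[\frac38,\frac78]$ and equal to $1$ on $[\frac12,\frac34]$. Take a smooth convex $\zeta(\tau)$ which vanishes for $\tau\le\frac14$, is affine for $\tau\ge\frac{15}{16}$, and has second derivative at least $1$ on $[\frac38,\frac78]$. On the ball $U=\{|z|^2+\tau^2\le4\}$, for some constant $N$,

$$(\eta^2|z|^2)''=2\eta^2|v|^2+8\eta\eta_\tau\langle z,v\rangle s+(\eta^2)_{\tau\tau}|z|^2s^2\ge\eta^2|v|^2-Ns^2 .$$

So $\psi_0=\eta^2|z|^2+(N+1)\zeta$ is convex on $U$, and it satisfies the required estimate there when $\tau\in[\frac12,\frac34]$. Obtain $\psi$ by multiplying $\psi_0$ by a smooth compactly supported function equal to $1$ near $U$.

The function $\rho$ is convex. It vanishes for $|z|^2+\tau^2\le3$, and elsewhere it is smooth with positive definite Hessian. It remains to take $L$ so large that $(\psi+\rho)''\ge|v|^2+s^2$ on the compact set $\big(\operatorname{supp}\psi\cup(\{|z|\le1\}\times[2,3])\big)\setminus\operatorname{int}U$. ∎

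Let $V$ be the space of finitely supported sequences $x=(\xi_0,\xi_1,\dots)$, with unit vectors $v_j$. Put

$$V_k=\operatorname{span}\{v_0,\dots,v_k\},\qquad x_k=v_0+\dots+v_k.$$

A continuous compactly supported function $h$ on the hyperplane $\{\xi_k=1\}$ of $V_m$, where $1\le k\le m$, will be extended to $V_m$ by positive homogeneity on $\{\xi_k>0\}$ and by zero elsewhere. We use the following observation.

> (∗) If $p:V_m\to\mathbb R$ is sublinear and $p+h$ is convex on $\{\xi_k=1\}$, then $p+h$ is sublinear.

Indeed, $p+h$ is convex on $\{\xi_k>0\}$ and agrees with $p$ near every other nonzero point. So it is convex on all segments avoiding $0$, and by continuity on all segments.

Fix a nonempty set $K\subset[0,e]$. For $k\ge1$, call a map

$$P_k(x,c)=H_k(x)+\alpha_k(x)c\qquad(x\in V_k,\ c\in K),$$

with $H_k:V_k\to Y$ and $\alpha_k:V_k\to\mathbb R$, *admissible* if:

(a) $P_k(\cdot,c)$ is sublinear for every $c\in K$;

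(b) $\alpha_k$ is the extension of a $C_c^\infty$ function on $\{\xi_k=1\}$;

(c) near $x_k$, the maps $H_k,\alpha_k$ agree with linear maps $H_k^\circ,\alpha_k^\circ$, where $H_k^\circ v_0=0$ and $\alpha_k^\circ(v_0)=1$.

Thus the slope at $x_k$ in direction $v_0$ is the free parameter $c$. The next lemma freezes this parameter and creates a new one in the next dimension. The convex terms added play the role of control functions in the sense of [17]. It is essential that $\omega_k$ and $\beta_k^\circ$ are chosen before $c_k$. We write $\pi:V_{k+1}\to V_k$ for the coordinate projection.

**Lemma 3.2.** *Let $P_k$ be admissible and $\lambda>0$. There are a linear form $\beta_k^\circ$ in $\xi_k,\xi_{k+1}$ and a sublinear $\omega_k:V_{k+1}\to[0,\infty)$ with*

$$\omega_k(z)\le\lambda|z|\quad(z\in V_{k-1}),\qquad\omega_k(x_k+tv_0)=0\quad(|t|\le1), \tag{3}$$

*such that for every $c_k\in K$ there is an admissible $P_{k+1}$ satisfying*

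$$P_{k+1}(x,c)=P_k(x,c_k)+\omega_k(x)e\qquad(x\in V_k,\ c\in K), \tag{4}$$

$$H_{k+1}^\circ=H_k^\circ\pi+\beta_k^\circ(\cdot)\,c_k,\qquad\alpha_{k+1}^\circ=\alpha_k^\circ\pi+\beta_k^\circ. \tag{5}$$

*Proof.* Write the points of $V_{k+1}$ as $x=\xi_kx_k+z+\tau v_{k+1}$ with $z\in V_{k-1}$, and use $(z,\tau)$ as coordinates on $\{\xi_k=1\}$. The points $x_k$ and $x_{k+1}$ become $(0,0)$ and $(0,1)$.

Let $\alpha(z)=\alpha_k(x_k+z)$, and choose $r\ge1$ with $\operatorname{supp}\alpha\subset\{|z|\le r\}$. Take a smooth $\theta:\mathbb R\to[0,1]$ supported in $[\frac12,3]$ and equal to $1$ on $[\frac34,2]$. Put

$$\mu(z,\tau)=\theta(\tau)\alpha(z),\qquad q=2\theta_\tau\langle\nabla\alpha,v\rangle s+\theta_{\tau\tau}\alpha s^2.$$

Then $q$ vanishes outside $\{|z|\le r\}\times I$.

Let $\psi,\rho,L$ come from Lemma 3.1. Choose successively $\varepsilon>0$, $M>0$ and $R\ge r$ so that

$$4L\varepsilon/r\le\lambda,\qquad|q|\le\varepsilon|v|^2/r^2+Ms^2,\qquad4LM/R\le\lambda.$$

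Define

$$\beta=\varepsilon\psi(z/r,\tau)+M\psi(z/R,\tau),\qquad\omega_k=2\varepsilon\rho(z/r,\tau)+2M\rho(z/R,\tau).$$

By Lemma 3.1,

$$(\beta+\tfrac12\omega_k)''\ge|q|. \tag{6}$$

Extend $\mu$ and $\beta$ to $V_{k+1}$ as agreed above. Extend $\omega_k$ by replacing $\rho(z/R,\tau)$ with the sublinear function

$$L\Big(\sqrt{\xi_k^2+|z|^2/R^2+\tau^2}-2\xi_k\Big)_+,$$

and likewise with $r$ in place of $R$. Then (3) holds. Near $x_{k+1}$ we have $\omega_k=0$ and $\mu=\alpha_k\pi$, and $\beta$ agrees with a linear form $\beta_k^\circ$ in $\xi_k,\xi_{k+1}$.

Given $c_k\in K$, set

$$P_{k+1}(x,c)=P_k(\pi x,c_k)+\mu(x)(c-c_k)+\beta(x)(c+c_k)+\omega_k(x)e.$$

Here $\alpha_{k+1}=\mu+\beta$. On $\{\xi_k=1\}$, both $\mu$ and $\beta$ are smooth with compact support in $\{\tau>0\}$. This gives (b) and (4). Their form near $x_{k+1}$ gives (5) and (c).

To prove (a), fix $c\in K$ and $d\in\Delta$. Put $\gamma_0=d(c_k)$ and $\gamma_1=d(c)$; both lie in $[0,1]$. The functions $p_0(z)=dP_k(x_k+z,c_k)$ and $p_1(z)=dP_k(x_k+z,c)$ are convex, and $p_1-p_0=(\gamma_1-\gamma_0)\alpha$. On $\{\xi_k=1\}$,

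$$dP_{k+1}(\cdot,c)=\big[(1-\theta)p_0+\theta p_1\big]+(\gamma_0+\gamma_1)\big(\beta+\tfrac12\omega_k\big)+\big(1-\tfrac{\gamma_0+\gamma_1}2\big)\omega_k .$$

The second derivative of the term in square brackets is

$$(1-\theta)p_0''+\theta p_1''+(\gamma_1-\gamma_0)q\ \ge\ -(\gamma_0+\gamma_1)|q|.$$

By (6), the whole sum is convex. By (∗), $dP_{k+1}(\cdot,c)$ is sublinear. Since $d\in\Delta$ was arbitrary, (a) follows. ∎

Call $b\in\Delta$ *sharp* if there is a norm $\nu$ on $Y$ such that $\nu(c_j)\to0$ for every bounded sequence $(c_j)$ in $C$ with $b(c_j)\to0$. The norm $\nu$ need not be equivalent to the given one. Iterating Lemma 3.2 gives our obstruction to (1).

**Theorem 3.3.** *Let $C$ be an ordering cone and let $b\in\Delta$ be sharp. Suppose that a bounded set $K\subset C$ with $\inf b(K)=0$ has a lower bound $a\notin-C$. Then on every infinite-dimensional normed space $X$ there is a Lipschitz sublinear $f:X\to Y$ with $\partial(bf)(0)\ne b\circ\partial f(0)$.*

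*Proof.* After scaling $K$ and $a$, assume $K\subset[0,e]$. Choose $\lambda_0>0$ such that $a\not\le\lambda_0e$.

*Step 1. Construction.* Take a smooth $\alpha:\mathbb R\to\mathbb R$ which is supported in $[-1,3]$, is convex on $(-\infty,2]$, and satisfies $\alpha(t)=t$ near $1$. Let $\alpha_1$ be the extension of $\alpha(\xi_0)$ from $\{\xi_1=1\}$ to $V_1$. Put

$$P_1(x,c)=\xi_0a+\alpha_1(x)(c-a)+M\Big(\int_2^3(\xi_0-t\xi_1)_+\,dt\Big)e,$$

where $M=(1+\|a\|)\sup|\alpha''|$. Since $0\le c-a\le(1+\|a\|)e$, this map is $C$-convex on $\{\xi_1=1\}$. By (∗) it is admissible. Also $P_1(-v_0,c)=-a$.

Suppose that $P_k$ has been constructed, together with finite sets $\Omega_j\subset V_j$ and numbers $\delta_j>0$ for $1\le j<k$. Make the following choices in order.

1. Choose $t_k\in(0,1]$ so that $H_k=H_k^\circ$ and $\alpha_k=\alpha_k^\circ$ on $\Omega_k=\{x_k,\,x_k+t_kv_0\}$.

2. Obtain $\omega_k$ and $\beta_k^\circ$ from Lemma 3.2, with $\lambda$ so small that $\omega_k(-v_0)\le2^{-k}\lambda_0$ and $\omega_k(\pm x)\le2^{-k}\delta_j$ for all $x\in\Omega_j$, $j<k$.

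3. Put
$$N_k=2+\sup\{\|P_k(x,c)+P_k(-x,c)\|+\omega_k(-x):x\in\Omega_k,\ c\in K\}.$$
By sharpness, choose $0<\delta_k\le t_k/k$ such that
$$c\in C,\quad\|c\|\le N_k,\quad b(c)\le2\delta_k\quad\Longrightarrow\quad\nu(c)\le t_k/k. \tag{7}$$

4. Choose $c_k\in K$ with $b(c_k)\le1/k$ and $|\alpha_k^\circ(x)-\beta_k^\circ(x)|\,b(c_k)\le\delta_k$ for $x\in\Omega_k$. Let $P_{k+1}$ be the map given by Lemma 3.2.

By (4), the limit $P(x)=\lim_mP_m(x,c_m)$ exists on $V$. It is sublinear, and

$$P(x)=P_k(x,c_k)+\sum_{j\ge k}\omega_j(x)e\qquad(x\in V_k).$$

In particular,

$$P(-v_0)\le-a+\lambda_0e. \tag{8}$$

For $x\in\Omega_k$ we have $\omega_k(x)=0$, so

$$P(x)=H_k^\circ x+\alpha_k^\circ(x)c_k+r(x)e,\qquad0\le r(x)\le\delta_k,\qquad\|P(x)+P(-x)\|\le N_k. \tag{9}$$

*Step 2. A scalar subgradient.* By (5), for $x\in V_k$ the values $H_m^\circ x$ and $\alpha_m^\circ(x)$ do not depend on $m>k$. Define a linear form on $V$ by

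$$\ell(x)=\lim_mb(H_m^\circ x)=b(H_k^\circ x)+\beta_k^\circ(x)b(c_k)\qquad(x\in V_k).$$

A linear map which agrees with a sublinear map on a nonempty open set is a minorant of it. Hence

$$H_m^\circ x+\alpha_m^\circ(x)c_m\le P_m(x,c_m)\le P(x).$$

Since $b(c_m)\to0$, we get $\ell\le bP$. By (9) and the choice of $c_k$,

$$bP(x)-\ell(x)\le2\delta_k\qquad(x\in\Omega_k). \tag{10}$$

*Step 3. It has no lifting.* Suppose that $T:V\to Y$ is linear, $T\le P$ and $bT=\ell$. Put $\Gamma=P-T$. Then $0\le\Gamma(x)\le P(x)+P(-x)$. By (7), (9) and (10), we have $\nu(\Gamma(x))\le t_k/k$ for $x\in\Omega_k$. On the other hand, (c) and (9) give

$$\Gamma(x_k+t_kv_0)-\Gamma(x_k)=t_k(c_k-Tv_0)+r_ke,\qquad|r_k|\le t_k/k.$$

Therefore $\nu(c_k-Tv_0)\le(2+\nu(e))/k$. Sharpness gives $\nu(c_k)\to0$, so $Tv_0=0$. Now (8) yields $0=T(-v_0)\le-a+\lambda_0e$, contrary to the choice of $\lambda_0$.

*Step 4. Transfer to $X$.* Put $m_j=1+\|P(v_j)\|+\|P(-v_j)\|$ and $\|x\|_V=\sum m_j|\xi_j|$. Since $P(x)\le\|x\|_V\,e$, both $P$ and $\ell$ are Lipschitz and extend to the completion $\hat V$.

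Choose a biorthogonal sequence $(u_j,u_j^*)$ in $X\times X^*$, scaled so that $\sum m_j\|u_j^*\|<\infty$. Then $Jx=(u_j^*(x))_j$ defines a bounded operator $X\to\hat V$ with $Ju_j=v_j$. Put $f=PJ$, so that $\ell J\in\partial(bf)(0)$. If $\ell J=bS$ with $S\in\partial f(0)$, then the map $T$ defined by $Tv_j=Su_j$ contradicts Step 3. ∎

We next show that the obstruction occurs for a prescribed cone with a bounded base $A$. Call an element $\Phi$ of the weak\* closure $\bar A\subset Y^{**}$ *singular* if, for every $\delta>0$, the set $\{d\in\Delta:\Phi(d)<\delta\}$ is weak\* dense in $\Delta$. For $d\in\Delta$ put

$$\sigma(d)=\sup\{\Phi(d):\Phi\in\bar A\text{ singular}\},$$

with $\sigma=0$ if there are no singular elements. The function $\sigma$ is convex, and $0\le\sigma\le\kappa$.

**Lemma 3.4.** *Let $C$ have a bounded base and be exact on some infinite-dimensional space. If $b\in\Delta$ is sharp, $\Phi\in\bar A$ and $\Phi(b)=0$, then $\Phi$ is singular.*

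*Proof.* Suppose that the convex set $\{d\in\Delta:\Phi(d)<\delta\}$ is not weak\* dense. By separation, after subtracting a multiple of $e$ and scaling, we find $y\notin-C$ with $\|y\|\le1$ such that $d(y)\le0$ on that set. Then $\Phi-\delta y\in C^{**}$. Choose $\varepsilon>0$ with $a=\delta y-\varepsilon e\notin-C$.

Since $\Phi\in\bar A$ and $\Phi-\delta y$ lies in the weak\* closure of $C$, the point $(\delta y,0)$ lies in the weak closure of the convex set

$$\{(c-c',\,b(c)):c\in A,\ c'\in C\}\subset Y\times\mathbb R.$$

Hence it lies in the norm closure. It follows that $K=\{c\in A:c\ge a\}$ satisfies $\inf b(K)=0$. Theorem 3.3 now contradicts exactness. ∎

The next lemma uses almost everywhere differentiability on a Hilbert cube, a device familiar from Mankiewicz [13].

**Lemma 3.5.** *Let $Y$ be separable, and let $C$ have a bounded base and be exact on some infinite-dimensional space. Let $\mathcal G=\{g_1,g_2,\dots\}$ be a weak\* dense subset of $\Delta$ containing $w$. For every $\Theta\in C^{**}$ and $\varepsilon>0$ there are $c\in C$ and $s:\mathcal G\to\mathbb R$ such that*

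$$|\Theta(g)-g(c)-s(g)|\le\varepsilon,\qquad0\le s(g)\le s(w)\sigma(g)\qquad(g\in\mathcal G). \tag{11}$$

*Proof.* Put $m(p)=\inf p(A)$ for $p\in Y^*$. This function is concave and $\kappa$-Lipschitz, and $p-m(p)w\in C^*$. Thus $\Theta\ge\Theta(w)m$ on $Y^*$. If $\Theta(w)=0$, then $\Theta=0$ and there is nothing to prove. So by scaling we may assume $\Theta(w)=1$ and $\Theta\ge m$.

Give $[0,1]^{\mathbb N}$ the product Lebesgue measure, and put

$$p_t=p+\sum_n2^{-n}t_ng_n,\qquad\tilde m(p)=\int m(p_t)\,dt.$$

The function $\Theta-\tilde m$ is continuous and bounded below by $-\kappa$. Ekeland's principle [4] gives $p\in Y^*$ with

$$\tilde m(p+h)-\tilde m(p)\le\Theta(h)+\varepsilon\|h\|\qquad(h\in Y^*).$$

Fix this $p$. A concave function of one variable is differentiable off a countable set. By Fubini's theorem, for all $t$ in a Borel set of full measure, $m$ has a two-sided derivative $\gamma_t(g)$ at $p_t$ in every direction $g\in\mathcal G$. We consider only such $t$. Dominated convergence gives

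$$\Big|\Theta(g)-\int\gamma_t(g)\,dt\Big|\le\varepsilon\qquad(g\in\mathcal G). \tag{12}$$

The inequality $m(p_t+\lambda g)\le p_t(c)+\lambda g(c)$ holds for $c\in A$ and both signs of $\lambda$. It shows that

$$c_j\in A,\quad p_t(c_j)\to m(p_t)\quad\Longrightarrow\quad g(c_j)\to\gamma_t(g)\quad(g\in\mathcal G). \tag{13}$$

In particular, $0\le\gamma_t\le\kappa$ and $\gamma_t(w)=1$.

Let $N$ be the set of $t$ for which some $c(t)\in A$ satisfies $g(c(t))=\gamma_t(g)$ for all $g\in\mathcal G$. The map $c\mapsto(g_n(c))_n$ is a continuous injection of the Polish space $A$ into $\mathbb R^{\mathbb N}$. By the Lusin–Souslin theorem [10, §15], such a map has Borel range and Borel inverse. So $N$ and $t\mapsto c(t)$ are Borel, and we may put

$$c=\int_Nc(t)\,dt\in C,\qquad s(g)=\int_{N^c}\gamma_t(g)\,dt.$$

The first part of (11) is now (12). Since $s(w)$ is the measure of $N^c$, it remains to prove that $\gamma_t\le\sigma$ on $\mathcal G$ for $t\notin N$.

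Fix $t\notin N$ and define

$$\nu(y)=\sum_n2^{-n}|g_n(y)-\gamma_t(g_n)w(y)|.$$

This continuous seminorm is a norm. Indeed, suppose $\nu(y)=0$. If $w(y)\ne0$, then $y/w(y)$ takes the nonnegative values $\gamma_t(g)$ on the dense set $\mathcal G$. It therefore lies in $A$, contrary to $t\notin N$. So $w(y)=0$, every $g_n(y)$ vanishes, and $y=0$.

Let $b=p_t-m(p_t)w\in C^*$, and let $(c_j)$ be a bounded sequence in $C$ with $b(c_j)\to0$. Along a subsequence on which $w(c_j)\to0$, we have $\|c_j\|\to0$. Along a subsequence on which $w(c_j)$ is bounded away from $0$, (13) applies to $c_j/w(c_j)$. In both cases $\nu(c_j)\to0$, so this holds for the whole sequence. It follows that $b\ne0$ and that $b/b(e)$ is sharp.

Let $\Phi\in\bar A$ be a weak\* cluster point of a sequence minimizing $p_t$ on $A$. Then $\Phi(b)=0$, so $\Phi$ is singular by Lemma 3.4. By (13), $\gamma_t=\Phi\le\sigma$ on $\mathcal G$. ∎

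We also need the following theorem of Bourgain; see [7, Corollary VI.18]. If $Y$ contains no isomorphic copy of $\ell_1$, then every nonempty weak\* compact convex subset of $Y^*$ contains finite convex combinations of nonempty relatively weak\* open subsets with arbitrarily small norm diameter.

**Theorem 3.6.** *Let $Y$ be a separable Banach space containing no isomorphic copy of $\ell_1$. Let $C\subset Y$ be any ordering cone with a bounded base, and let $X$ be any infinite-dimensional normed space. The following are equivalent.*

(i) (MR) *holds for all continuous $C$-convex $f:X\to Y$, all $C$-convex $F:X\to2^Y$ and all $u\in X$, $z\in F(u)$.*

(ii) *$C$ is exact on $X$.*

(iii) *$Y$ is reflexive.*

*Proof.* By Propositions 2.1 and 2.2, only (ii) ⇒ (iii) remains.

We first show that the convex set $\Delta_n=\{d\in\Delta:\sigma(d)\le1/n\}$ is weak\* dense in $\Delta$. By separation, it suffices to show that $\Delta_n$ meets every set

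$$\Delta'=\{d\in\Delta:d(y)\ge r\},\qquad y\in Y,\quad r<\max_{d\in\Delta}d(y).$$

Bourgain's theorem gives a convex combination $U=\sum\lambda_iU_i$ of nonempty relatively weak\* open subsets of $\Delta'$ with diameter at most $1/(2n\kappa)$. The set $\{d\in\Delta:d(y)>r\}$ is dense in $\Delta'$, so each $U_i$ contains a nonempty relatively weak\* open subset of $\Delta$. Hence every singular $\Phi$ is less than $1/(2n)$ somewhere on each $U_i$, and therefore somewhere on $U$. Since $\|\Phi\|\le\kappa$, we get $\Phi\le1/n$ on all of $U$. Thus $U\subset\Delta_n\cap\Delta'$.

Now let $\Psi\in Y^{**}$ with $\|\Psi\|\le1$. Choose a countable set $\mathcal G\subset\Delta$ which contains $w$, contains a weak\* dense subset of every $\Delta_n$, and norms the separable space $Y+\mathbb R\Psi$.

Given $\varepsilon>0$, apply Lemma 3.5 to $e\pm\Psi\in C^{**}$ to obtain $c_\pm$ and $s_\pm$. With $y=2e-c_+-c_-$ and $s=s_++s_-$, we have

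$$|g(y)-s(g)|\le2\varepsilon\qquad(g\in\mathcal G).$$

By (11), $g(y)\le2\varepsilon+s(w)/n$ for $g\in\mathcal G\cap\Delta_n$. By density, this holds for all $g\in\Delta$. Taking $g=w$ and letting $n\to\infty$ gives $w(y)\le2\varepsilon$, whence $s(w)\le4\varepsilon$. Using (11) once more, we obtain $0\le s_+\le4\kappa\varepsilon$ on $\mathcal G$, and so

$$\|e+\Psi-c_+\|\le(1+4\kappa)\varepsilon.$$

Since $\varepsilon$ is arbitrary, $\Psi\in Y$. ∎

For Lorentz cones the argument gives information even when $\ell_1$ is present. Exactness then forces the norm of a separable nonreflexive space to be octahedral in the sense of [8].

**Corollary 3.7.** *Let $E$ be a separable nonreflexive Banach space. If $C_E$ is exact on some infinite-dimensional space, then there is $\phi\in E^{**}$ with*

$$\|y+t\phi\|=\|y\|+|t|\qquad(y\in E,\ t\in\mathbb R).$$

*In particular, $C_E$ is exact on no infinite-dimensional space if the norm of $E$ has a point of Fréchet differentiability.*

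*Proof.* Let $Y=E\times\mathbb R$, with $e=(0,1)$ and $w(y,t)=t$. Suppose there are no singular elements. Then $s=0$ in Lemma 3.5. Taking $\mathcal G$ norming for $Y+\mathbb R\Theta$, we find that every $\Theta\in C^{**}$ lies in $Y$, so $Y$ is reflexive.

Hence some $(\phi,1)$ with $\|\phi\|\le1$ is singular. For each $\delta>0$, the functionals $y^*$ in the unit ball of $E^*$ with $\phi(y^*)<-1+\delta$ are then weak\* dense in that ball. So $\|y-\phi\|=\|y\|+1$ for all $y\in E$, and the identity follows by homogeneity.

A point of Fréchet differentiability of the norm of $E$ is also one for the norm of $E^{**}$. The identity excludes such a point. ∎

If we are free to choose the cone, no restriction on $Y$ is needed.

**Theorem 3.8.** *Let $X$ be an infinite-dimensional normed space. A Banach space $Y$ is reflexive if and only if every ordering cone in $Y$ is exact on $X$. If $Y$ is not reflexive, it has an ordering cone with a bounded base which is exact on no infinite-dimensional space.*

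*Proof.* By Proposition 2.2 it suffices to prove the last statement. Take a separable nonreflexive closed subspace $Y_0$ and $\phi\in Y_0^{**}\setminus Y_0$ with $\|\phi\|=1$. The kernel of $\phi$ separates the points of $Y_0$, so it contains a separating sequence $(g_n)$ of unit functionals. Choose $h\in Y_0^*$ with $\phi(h)=2$. Extend all these functionals to $Y$, preserving norms. Then

$$\nu(y)=\operatorname{dist}(y,Y_0)+\sum_n2^{-n}|g_n(y)|$$

is a continuous norm on $Y$. Goldstine's theorem gives $y_j$ in the unit ball of $Y_0$ with $\nu(y_j)\to0$ and $h(y_j)\to2$.

Put $b=g_1$, so that $b(y_j)\to0$. Choose $e$ with $b(e)=1$, and choose $M>\|e\|+\nu(e)+|h(e)|$. Define

$$C=\{y:\ \|y\|\le h(y)+Mb(y),\quad\nu(y)\le Mb(y)\}.$$

This is a closed convex cone with $e$ in its interior. The first inequality gives it a bounded base, and hence normality. The second shows that $b$ is positive and sharp.

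Let $c_j=y_j+\varepsilon_je$, where

$$\varepsilon_j=\frac{\nu(y_j)+M|b(y_j)|}{M-\nu(e)}\to0.$$

Each $c_j$ satisfies the second inequality. For all $j$ beyond some $j_0$, it satisfies the first with a margin of at least $\frac12$. So $K=\{c_j:j\ge j_0\}$ is a bounded subset of $C$ with $\inf b(K)=0$.

For large $i$, the vector $y=e-My_i$ satisfies the second inequality, while $h(y)+Mb(y)<0$. Thus $y\notin C$. For small $\eta>0$, however, $K+\eta y\subset C$. Theorem 3.3 applies with $a=-\eta y$. ∎

## 4. Kuhn–Tucker and Duality Theorems

Let $Z$ be a second Banach space with an ordering cone $D$, and let $B^+(Z,Y)$ be the set of positive bounded operators. Let $F:X\to2^Y$ be $C$-convex, and let $G:X\to Z$ be continuous and $D$-convex. The primal problem is

$$\text{weakly minimize }y\quad\text{subject to }y\in F(x),\ G(x)\in-D. \tag{P}$$

Slater's condition requires a point $\hat x$ with $F(\hat x)\ne\varnothing$ and $G(\hat x)\in-\operatorname{int}D$. The Kuhn–Tucker condition in operator form is

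$$y\in F(x),\qquad W\in B^+(Z,Y),\qquad0\in\partial_wF(x;y)+W\circ\partial G(x). \tag{14}$$

The *Wolfe dual* weakly maximizes $y+WG(x)$ subject to (14). The *Mond–Weir dual* weakly maximizes $y$ subject to (14) and $WG(x)\in C$.

When $D$ is exact, the usual argument needs no regularity hypothesis on $G$.

**Theorem 4.1.** *Let $D$ be exact on $X$, as it is when $Z$ is reflexive. If Slater's condition holds and $(x_0,y_0)$ solves* (P)*, then there is $W_0$ with $W_0G(x_0)=0$ such that $(x_0,y_0,W_0)$ satisfies* (14) *and solves both duals.*

*Proof.* The multiplier theorem of Corley [3] (see [11, Theorem 3.5]), together with Slater's condition, gives $b\in\Delta$ and $z^*\in D^*$ such that

$$z^*G(x_0)=0,\qquad b(y-y_0)+z^*G(x)\ge0\quad\text{whenever } y\in F(x).$$

The scalar sum rule and exactness give $S\in\partial G(x_0)$ with $b(y-y_0)\ge-z^*S(x-x_0)$ whenever $y\in F(x)$. By (2), $W_0=z^*(\cdot)e$ satisfies (14).

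Let $(x,y,W)$ be any triple satisfying (14). By (2), there are $d\in\Delta$ and $S'\in\partial G(x)$ with

$$d(y_0-y)\ge-dWS'(x_0-x)\ge dW\big(G(x)-G(x_0)\big)\ge dWG(x).$$

Hence $y+WG(x)-y_0\notin\operatorname{int}C$. If $WG(x)\in C$, then also $y-y_0\notin\operatorname{int}C$. ∎

Without exactness, the duals may have no feasible point at all.

**Theorem 4.2.** *Let $X$ be infinite-dimensional. Let $D$ be any ordering cone with a bounded base in a separable nonreflexive space $Z$ containing no copy of $\ell_1$, or the cone of Theorem 3.8 in any nonreflexive $Z$. Then there is a solvable problem* (P) *on $X\times Z$, with a continuous linear real objective and a Lipschitz sublinear constraint satisfying Slater's condition, for which* (14) *holds at no point.*

*Proof.* By Theorems 3.6 and 3.8, $D$ is not exact on $X$. Take a convex operator violating (1) and replace it by its directional derivative. This derivative exists in norm because $D$ has a bounded base, and the replacement changes neither side of (1). We obtain a Lipschitz sublinear $f:X\to Z$, a functional $b\in D^*$, and $x^*\in X^*$ such that $x^*\le bf$ and $x^*\notin b\circ\partial f(0)$.

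Consider the problem

$$\text{minimize }b(z)-x^*(x)\quad\text{subject to }G(x,z)=f(x)-z\in-D.$$

The origin is a solution, and $(0,z)$ is a Slater point for every $z\in\operatorname{int}D$.

Every subgradient of $G$ at a point $(x,z)$ has the form $(h,k)\mapsto Sh-k$ with $S\in\partial f(x)\subset\partial f(0)$. Hence (14) would give

$$b(k)-x^*(h)+W(Sh-k)=0\qquad(h\in X,\ k\in Z).$$

This forces $W=b$ and $x^*=bS$, a contradiction. ∎
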